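# On the Heavy-Traffic Cost of Service Regularity in Wireless Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regular Service Guarantee (RSG) algorithm weights each link by its queue length plus $\gamma$ times its Time-Since-Last-Service (TSLS). Li, Li, and Eryilmaz showed that RSG is heavy-traffic optimal when $\gamma=O(\epsilon^{-1/5})$, where $\epsilon$ is the distance from the load to the capacity boundary. How fast $\gamma$ may actually grow has remained open. We prove that $\gamma=o(1/(\epsilon\log(1/\epsilon)))$ suffices in every network with a single bottleneck, and that this condition is necessary in a broad class of fading networks. Without fading, $\gamma=o(1/\epsilon)$ suffices, and this also cannot be improved in general. Both thresholds follow from matching bounds on the excess workload. The main tool is a sample-path bound on TSLS in terms of the queue imbalance, adapted from an idea of Wu and Li for fair bandits. We also construct a policy whose workload is within a constant of the optimum and whose regularity is within $O(\epsilon^{1/3})$ of the optimum.

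**Index Terms:** Service Regularity, Heavy Traffic, MaxWeight Scheduling.

## I. Introduction

MaxWeight scheduling stabilizes a wireless network at every load inside its capacity region [4]. With a single bottleneck, it also minimizes the workload in heavy traffic [5], [6]. Streaming and sensing applications further require that each link be served at regular intervals.

The RSG algorithm [2] addresses this requirement by adding a TSLS term, scaled by $\gamma$, to each queue length. Its regularity guarantee improves with $\gamma$, so one would like to use the largest $\gamma$ that preserves heavy-traffic optimality. The best result known to us is the sufficient condition $\gamma=O(\epsilon^{-1/5})$ of [3]. The obstacle is that a TSLS counter can drop by an unbounded amount in one slot, so Hajek's drift lemma [7] does not apply directly.

Wu and Li [1] overcame a similar obstacle in a bandit problem. They observed that the virtual queue of an arm dominates its time since last reward on every sample path. Their argument uses deterministic virtual arrivals. In our setting, arrivals are random and queues are of order $1/\epsilon$, so a bound in terms of the queue length would be too weak. We show that a domination of the same kind holds for the queue *imbalance*, up to a term governed by the recent channel states. Our contributions are as follows.

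- We establish this sample-path domination (cf. Lemma 1).
- We bound the excess workload of RSG for all $\gamma\ge0$ (cf. Proposition 1).
- We prove matching lower bounds, which give the sharp thresholds (cf. Proposition 2 and Corollary 1).
- We show that optimal workload and optimal regularity can be attained together in heavy traffic (cf. Proposition 3).

*Note on Notation:* $\|\cdot\|$ is the Euclidean norm, $x^+=\max\{x,0\}$, and products of vectors are componentwise. When the slot index is omitted, $Y'$ means $Y(t+1)$. We write $\mathbb E_t$ for expectation given the history before slot $t$. Long-run averages are denoted by
$$\overline{\mathbb E}[Y]\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[Y(t)],$$
and $\overline{\mathbb P}$ is the same average for an indicator. The letter $C$ denotes a positive constant that may change between occurrences. Constants depend only on the network and on $\nu,\beta,A_{\max},\sigma_0$ defined below, and never on $\epsilon$, $\gamma$, or $t$.

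## II. Related Work

### A. Heavy-Traffic Optimal Scheduling

Stolyar [5] proved that MaxWeight minimizes workload in the diffusion limit. Eryilmaz and Srikant [6] developed the steady-state drift method, and we use their pooled lower bound and their decomposition of the queue vector. Additive gaps of order $\log(1/\epsilon)$ were obtained in [8] for a variant of MaxWeight and in [9] for MaxWeight itself. Our exponential test functions follow [7], [10]. That confinement to a wide cone suffices for optimality was shown for load balancing in [11]. None of these works has a regularity objective.

### B. Service Regularity and Age

The closest works are [2], which bounds the regularity of RSG within a factor of a lower bound, and [3], which proves the $\epsilon^{-1/5}$ condition. Our square-root Lyapunov function has the form used in [1], [3]. Singh and Stolyar [12] showed that service gaps under plain MaxWeight remain tight in heavy traffic. Throughput debt is related to age of information in [13], and [14] treats the unbounded decrements of head-of-line ages in a learning problem. These works do not determine the admissible range of $\gamma$.

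## III. System Model

There are $N\ge2$ links. The channel states $J(t)$ are i.i.d. on a finite set, with probabilities $\pi_j\ge\pi_{\min}>0$. State $j$ has a finite set $\mathcal S_j\subset\mathbb R_+^N$ of schedules, closed under setting coordinates to zero. A schedule $s$ *serves* link $n$ if $s_n>0$, and every link is served by some schedule. The arrival vectors $A(t)\in[0,A_{\max}]^N$ are i.i.d. with mean $\lambda$ and independent of the channels.

A policy, possibly randomized, chooses $S(t)\in\mathcal S_{J(t)}$ from the past and $J(t)$. The queue lengths $Q$ and TSLS counters $Z$ start at zero and evolve as
$$Q'=(Q+A-S)^+=Q+A-S+U,\qquad Z_n'=(Z_n+1)\mathbf 1\{S_n=0\},$$
where $U$ is the unused service.

The capacity region is $\Lambda=\sum_j\pi_j\operatorname{conv}(\mathcal S_j)$. As in [3], [6], fix a facet $\mathcal F=\{y\in\Lambda:\langle c,y\rangle=b\}$, with $b>0$ and outer unit normal $c\ge0$. Fix a point $\nu$ in its relative interior, which forces $\nu>0$. The load is $\lambda=\nu-\epsilon c$, where $\epsilon\in(0,1/2]$ is below a sufficiently small constant.

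Let $b_j=\max_{s\in\mathcal S_j}\langle c,s\rangle$. A schedule attaining this maximum is *efficient*. The points of $\mathcal F$ are exactly the mean service vectors of randomized rules that use only efficient schedules.

The *workload* is $W=\langle c,Q\rangle$, and the *imbalance* is $Q_\perp=Q-Wc$. Choose $\delta>0$ such that $\nu+y\in\mathcal F$ whenever $y\perp c$ and $\|y\|\le2\delta$. Put $\mu(Q)=\nu+\delta Q_\perp/\|Q_\perp\|$, with $\mu(Q)=\nu$ if $Q_\perp=0$. Then
$$\mu(Q)\in\mathcal F,\qquad \mu(Q)\ge\nu/2,\qquad \langle Q_\perp,\mu(Q)-\lambda\rangle=\delta\|Q_\perp\|.\tag{1}$$

The workload satisfies
$$W'=W+X+I,\qquad X\triangleq\langle c,A\rangle-b_J,\qquad I\triangleq b_J-\langle c,S\rangle+\langle c,U\rangle.\tag{2}$$
The variables $X(t)$ are i.i.d. with mean $-\epsilon$. We assume that their variance $\sigma^2$ is at least a constant $\sigma_0^2>0$. We call $I\ge0$ the *waste*. There are finitely many schedules, so an inefficient one has $b_J-\langle c,S\rangle\ge1/C$.

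Fix $B\ge1$ with $\sqrt N A_{\max}+2\|s\|\le B$ for all schedules $s$. Then $B$ bounds $|X|$, $I$, and the one-slot changes of $Q$, $Q_\perp$, and $W$.

Given a weight vector $\beta>0$, the *excess workload* and the *regularity* of a policy are
$$\Delta\triangleq\overline{\mathbb E}[W]-\frac{\sigma^2}{2\epsilon},\qquad R\triangleq\overline{\mathbb E}[\langle\beta,Z\rangle].$$
Every policy has $\Delta\ge-2B$. This is the pooled lower bound of [6], rederived in Appendix D. A family of policies is *heavy-traffic optimal* if $\epsilon\Delta\to0$ as $\epsilon\to0$. We write $R^*$ for the infimum of $R$, at the given load, over all policies with $\mathbb E\|Q(T)\|=o(T)$.

Two classes of networks, both defined relative to $\mathcal F$, appear in our results.

- A network is *benign* if it has a single channel state, or if in each state every componentwise maximal schedule is efficient.
- A network is *outage-sensitive* if it has a link $n$ and states $j_0,j_1$ with the following properties. In $j_0$, link $n$ cannot be served, but each other link can. In $j_1$, no schedule that maximizes $s_n$ is efficient.

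## IV. Algorithm Design and Analysis

We first recall the algorithm of [2], [3].

> **Algorithm 1 (RSG).** In slot $t$, choose
> $$S(t)\in\arg\max_{s\in\mathcal S_{J(t)}}\langle Q(t)+\gamma\beta Z(t),s\rangle,$$
> where $\gamma\ge0$ and ties are broken by any rule.

Throughout, let
$$\Gamma\triangleq\gamma+2,\qquad m\triangleq\min\{\Gamma,1/\epsilon\}.$$
Substituting $Q=Wc+Q_\perp$ shows that, for every efficient $s\in\mathcal S_J$,
$$\langle Q_\perp+\gamma\beta Z,\,S-s\rangle\ge W\,(b_J-\langle c,S\rangle)\ge0.\tag{3}$$

Extend the i.i.d. channel process to negative times. Let $G(t)$ be the least $g$ such that every channel state occurs at least $N+1$ times in slots $t-g,\dots,t-1$. The event $\{G(t)>k\}$ depends only on the preceding $k$ channel states, and a binomial tail bound gives
$$\mathbb P(G(t)>k)\le Ce^{-k/C}.\tag{4}$$
The following lemma is our counterpart of [1, Lemma 1].

**Lemma 1.** *Under RSG, on every sample path and in every slot,*
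$$\gamma\|Z\|\le C(\|Q_\perp\|+\Gamma G).\tag{5}$$
*Moreover, there is a constant $L$ such that*
$$I>0\ \Longrightarrow\ W\le L(\|Q_\perp\|+\Gamma G).\tag{6}$$
*In a benign network, (6) holds with $G$ replaced by $1$.*

*Proof:* We use a pigeonhole fact.

(P) Among any $N+1$ slots, there is one in which every served link was already served in an earlier one of these slots.

Indeed, at most $N$ of the slots contain a first service.

Fix a link $n$. If $G(t)>t$, then $Z_n(t)\le G(t)$, so assume $G(t)\le t$. Since $\nu_n>0$, some state $j$ has an efficient schedule $s$ with $s_n>0$. Apply (P) to $N+1$ slots with state $j$ in $[t-G(t),t-1]$. This gives a slot $\tau$ in which every served link has TSLS at most $G(t)$. By (3),
$$\gamma\beta_ns_nZ_n(\tau)\le B\|Q_\perp(\tau)\|+\gamma B\|\beta\|_1G(t).$$
Since $Z_n(t)\le Z_n(\tau)+G(t)$ and $\|Q_\perp(\tau)\|\le\|Q_\perp(t)\|+BG(t)$, we obtain (5).

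Now suppose $I>0$. If $\langle c,U\rangle>0$, then some link with $c_n>0$ has $Q_n\le B$. Hence
$$c_nW\le B+\|Q_\perp\|.\tag{7}$$
Otherwise $S$ is inefficient, and (3) gives $W\le C(\|Q_\perp\|+\gamma\|Z\|)$. Together with (5), this proves (6).

With a single channel state, $G=N+1$. In the other benign case, an inefficient $S$ is dominated by an efficient $s$, so $s_n>S_n$ for some $n$ with $c_n>0$. All weights are nonnegative, so optimality of $S$ forces $Q_n=0$. Thus (7) applies again. ∎

**Proposition 1.** [Excess Workload] *Under RSG with any $\gamma\ge0$,*
$$\Delta\le C\,\Gamma\log m.$$
*In a benign network, $\Delta\le C\,\Gamma$.*

*Proof:* Up to an additive constant, $\Delta$ equals $\overline{\mathbb E}[WI]/\epsilon$. Lemma 1 bounds $W$ in slots with waste by an imbalance term and a channel term. We control the first with an exponential Lyapunov function, and the second using the independence of the channels from the earlier workload. The full proof is in Appendix A.

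**Remark 1.** At $\gamma=0$, the bound is a constant. The gap obtained for MaxWeight with a single bottleneck in [9] is logarithmic.

Neither bound can be improved in general.

**Proposition 2.** [Matching Lower Bounds] *There is a constant $m_0$ such that the following hold under RSG whenever $m\ge m_0$.*

*(i) In every outage-sensitive network, $\Delta\ge\Gamma\log m/C$.*

*(ii) Suppose there is no fading, the schedules are $0$ and the coordinate unit vectors, $\beta=(1,\dots,1)$, and $\nu\ne(1/N,\dots,1/N)$. Then $\Delta\ge\Gamma/C$.*

*Proof:* In both cases, a small workload leads to waste with a probability that we bound from below. The long-run rate of waste is exactly $\epsilon$, so small workloads must be rare. The full proof is in Appendix B.

**Corollary 1.** [Sharp Thresholds] *RSG is heavy-traffic optimal in every network if $\epsilon\gamma\log(1/\epsilon)\to0$. In every outage-sensitive network, this condition is also necessary. In a benign network, $\epsilon\gamma\to0$ suffices, and it is necessary in the networks of Proposition 2(ii).*

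*Proof:* Sufficiency follows from Proposition 1. If $\epsilon\gamma\log(1/\epsilon)\ge\eta>0$ along a subsequence, then eventually $m\ge\epsilon^{-1/2}$ along it. Proposition 2(i) then gives $\epsilon\Delta\ge\eta/C$. If $\epsilon\gamma\ge\eta$ along a subsequence, Proposition 2(ii) applies in the same way. ∎

**Remark 2.** The logarithm comes from outages. At workload $x$, an outage lasting about $x/\gamma$ slots builds enough TSLS weight to force an inefficient schedule. Such an outage has probability $e^{-O(x/\gamma)}$, while the total rate of waste is only $\epsilon$.

We next show that this cost is specific to RSG. Let $\ell=\lceil\epsilon^{-1/3}\rceil$. Take a reference policy $\psi$ with $\mathbb E\|Q^\psi(T)\|=o(T)$ and regularity at most $R^*+\epsilon$. Its delay may be arbitrarily poor.

Choose an integer $T_0\ge\ell^2$ so large that, for an independent $u$ uniform on $\{0,\dots,T_0-1\}$ and every $0\le i\le\ell$,
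$$\mathbb E\langle\beta,Z^\psi(u+i)\rangle\le R^*+2\epsilon,\qquad \mathbb E S_n^\psi(u+i)\ge\lambda_n-\epsilon\quad\forall n.\tag{8}$$
The second condition can be met because total service is at least total arrivals minus the final queue. Let $\kappa$ be the small constant fixed in Appendix C.

> **Algorithm 2 (Guarded Replay).** Divide time into frames of $\ell$ slots. At the start of each frame, test whether $\|Q_\perp\|\le\kappa W-2B\ell$.
>
> *If so, run a replay frame.* Draw a fresh $u$ and simulate a private copy of the network under $\psi$ for $u$ slots. Continue the copy for $\ell$ slots, using private arrivals and the true channel states. Apply its schedules, replacing each inefficient one by an efficient one.
>
> *If not, run a corrective frame.* In each slot $t$, use a randomized rule over efficient schedules with mean $\mu(Q(t))$.

**Proposition 3.** [Simultaneous Optimality] *In every network, Algorithm 2 satisfies*
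$$\Delta\le C\qquad\text{and}\qquad R\le R^*+C\epsilon^{1/3}.$$

*Proof:* The test ensures that the imbalance is corrected whenever it exceeds $\kappa W$, which gives the workload bound. Only an $O(1/\ell)$ fraction of the frames are corrective, and joining the frames costs $O(1/\ell)$ in regularity. The full proof is in Appendix C.

Table I collects these results. The $\Theta$ bounds hold for $m\ge m_0$.

**Table I. Excess workload and heavy-traffic optimality**

| Policy and network | Excess workload | Heavy-traffic optimal |
|---|---|---|
| RSG, any network | $O(\Gamma\log m)$ | if $\epsilon\gamma\log(1/\epsilon)\to0$ |
| RSG, outage-sensitive | $\Theta(\Gamma\log m)$ | iff $\epsilon\gamma\log(1/\epsilon)\to0$ |
| RSG, benign | $O(\Gamma)$ | if $\epsilon\gamma\to0$ |
| RSG, Proposition 2(ii) | $\Theta(\Gamma)$ | iff $\epsilon\gamma\to0$ |
| Guarded Replay, any network | $O(1)$ | always |

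## V. Motivating Applications

### A. Fading Downlinks

Suppose one link transmits per slot. The link rates are independent, and each is zero with a probability in $(0,1)$. Consider the products $c_nr$, where $r$ ranges over the positive rates of link $n$.

If all these products are equal, the network is benign. Otherwise, two distinct links have positive rates with $c_nr_n<c_ir_i$. The network is then outage-sensitive: let $j_0$ put only link $n$ in outage, and let $j_1$ contain those two rates.

In particular, if any link has two positive rates, the exact threshold on every facet is $1/(\epsilon\log(1/\epsilon))$.

### B. Switches and Interference Graphs

Input-queued switches and non-fading interference graphs have one channel state, so they are benign. With a single bottleneck, the admissible range of $\gamma$ grows from $O(\epsilon^{-1/5})$ to $o(1/\epsilon)$.

## VI. Conclusion and Future Work

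We determined how much weight RSG can place on TSLS while remaining heavy-traffic optimal. We also showed that a different policy attains optimal workload and optimal regularity together.

Our results assume a single bottleneck, and the lower bounds cover only the classes in Proposition 2. Algorithm 2 needs the network statistics and a near-optimal reference policy, and we do not claim that it is computationally efficient. Removing these restrictions is left for future work.

## Appendix A: Proof of Proposition 1

Under any policy, $\|Q'\|^2-\|Q\|^2\le2\langle Q,A-S\rangle+B^2$ and $W'^2-W^2\ge2W\langle c,A-S\rangle$. Subtracting gives
$$\|Q_\perp'\|^2-\|Q_\perp\|^2\le2\langle Q_\perp,A-S\rangle+B^2.\tag{9}$$

We use three lemmas, proved in Appendices D–F. The first two hold for any policy.

**Lemma 2.** *Suppose $\sup_t\mathbb E[W(t)^2I(t)]<\infty$. Then $\frac1T\sum_{t<T}\mathbb EI(t)\to\epsilon$, and for all $x\ge1$,*
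$$\big|\Delta-\overline{\mathbb E}[WI]/\epsilon\big|\le2B,\tag{10}$$
$$\overline{\mathbb P}(W\le x)\le e\,\overline{\mathbb E}[e^{-W/x}]\le C\epsilon x,\tag{11}$$
$$\Delta\ge x-(x+B^2/\epsilon)\,\overline{\mathbb P}(W\le x+B)-2B.\tag{12}$$

**Lemma 3.** *Let $a\in(0,1]$ and $M,L\ge1$ be constants, and let $\kappa=\min\{a/(4B),1/(4L)\}$. Let $H\ge0$ be arbitrary. Let $V(t),\Xi(t)\ge0$ be determined by the history before slot $t$, with $V(0)=0$ and $\sup_t\mathbb E[\Xi(t)^2]<\infty$. Suppose that*

*(a) $V'\le\max\{V,H+\kappa W\}+M$;*

*(b) $\mathbb E_t[\max\{V'-V,-M\}]\le-a$ whenever $V>H+\kappa W$;*

*(c) $I>0$ implies $W\le L(V+\Xi)$.*

*Then Lemma 2 applies. Moreover, $Y\triangleq V-H-2\kappa W$ satisfies*
$$I>0\ \Longrightarrow\ W\le2L(Y^++H+\Xi),\tag{13}$$
$$\overline{\mathbb E}[Y^+]+\overline{\mathbb P}(Y>0)\le C\epsilon,\tag{14}$$
*where $C$ does not depend on $H$ or $\Xi$.*

**Lemma 4.** *Under RSG, let*
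$$V\triangleq\sqrt{\|Q_\perp\|^2+2B\gamma\langle\beta,Z\rangle}.$$
*There are constants $a\in(0,1]$ and $M,K\ge1$ such that (a) and (b) hold with $H=K\Gamma$, for every $\kappa\ge0$.*

Since $V\ge\|Q_\perp\|$, Lemma 1 gives (c) with $\Xi=\Gamma G$. In a benign network it gives (c) with $\Xi=\Gamma$. In that case, (13) and (14) yield
$$\overline{\mathbb E}[WI]\le2LB\,\overline{\mathbb E}[Y^+]+2L(K+1)\Gamma\epsilon\le C\Gamma\epsilon,$$
and (10) proves the claim.

In general, (13) shows that a slot with waste has either $W\le4L(Y^++H)$ or $W\le4L\Gamma G$. Thus, for any integer $k_0\ge1$,
$$WI\le4L(Y^++H+\Gamma k_0)I+4LB\Gamma\sum_{k\ge k_0}(k+1)\mathbf 1_{E_k},\tag{15}$$
where $E_k=\{G>k,\ W\le4L\Gamma(k+1)\}$.

For $t\ge k$, the event $E_k$ implies $W(t-k)\le(4L+B)\Gamma(k+1)$. This last event is independent of $\{G(t)>k\}$. By (4) and (11),
$$\overline{\mathbb P}(E_k)\le Ce^{-k/C}\min\{1,\epsilon\Gamma(k+1)\}\le C\epsilon m(k+1)e^{-k/C}.$$
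The tail bound (4) is uniform in $t$, so the reverse Fatou lemma lets us average (15) term by term:
$$\overline{\mathbb E}[WI]\le C\Gamma\epsilon\Big(k_0+m\sum_{k\ge k_0}(k+1)^2e^{-k/C}\Big).$$
Take $k_0$ to be a sufficiently large constant multiple of $\log m$, rounded up. The second term in parentheses is then at most $C$. Since $m\ge2$, (10) gives $\Delta\le C\Gamma\log m$. ∎

## Appendix B: Proof of Proposition 2

We keep $V$ and $Y$ from Appendix A. Taking $m_0$ large makes both $\gamma$ and $1/\epsilon$ large.

*Part (i).* Let $n,j_0,j_1$ be as in the definition of outage sensitivity. Let $x\ge\gamma\ge2$, and suppose that $W(t)\le x+B$ and $Y(t)\le0$. Then $\|Q(t)\|\le W(t)+V(t)\le Cx$.

For $k\ge N+1$, suppose the channel state is $j_0$ in slots $t,\dots,t+k-1$ and $j_1$ in slot $t+k$. This pattern is independent of the history and has probability at least $\pi_{\min}^{k+1}$. Throughout it, $\|Q\|\le C(x+k)$. At its end, $Z_n(t+k)\ge k$.

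Apply (P) to the last $N+1$ slots with state $j_0$. In one of them, every served link has TSLS at most $N$, so the chosen schedule has weight at most $C(x+k+\gamma)\le C(x+k)$. Every link $i\ne n$ could have been served in that slot, so $\gamma Z_i$ obeys a bound of the same form there. At most $N+1$ slots later, we therefore have
$$\gamma Z_i(t+k)\le C(x+k)\qquad\text{for all }i\ne n.$$

In slot $t+k$, a schedule that maximizes $s_n$ thus outweighs any schedule that does not by at least
$$\gamma k/C-C(x+k).$$
This is positive if $\gamma$ is large and $k=\lceil C_1x/\gamma\rceil$ for a large constant $C_1\ge N+1$. RSG then chooses an inefficient schedule, so $I(t+k)\ge1/C$. Averaging over $t$ gives
$$\epsilon\ge C^{-1}\pi_{\min}^{k+1}\,\overline{\mathbb P}(W\le x+B,\ Y\le0).$$
Together with (14), this shows that, for a constant $C_2$,
$$\overline{\mathbb P}(W\le x+B)\le C\epsilon\,e^{C_2x/\gamma}.$$

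Choose $x=\gamma\log m/(2C_2)$, which is at least $\gamma$ for large $m_0$. By (12),
$$\Delta\ge x-C(\epsilon x+1)\sqrt m-2B\ge x\big(1-C/\sqrt m\big)-2B,$$
where we used $\epsilon\le1/m$ and $m\le\Gamma\le2x$. For large $m_0$, this is at least $x/2\ge\Gamma\log m/C$.

*Part (ii).* Here $W=\|Q\|_1/\sqrt N$. Choose $n$ with $d\triangleq1/N-\nu_n>0$, and put
$$k=N\Big\lfloor\frac{\gamma}{2NB}\Big\rfloor,\qquad x=\frac{dk}{2\sqrt N}-B.$$
For large $m_0$, we have $x\ge\max\{1,\Gamma/C\}$.

Suppose $t\ge1$ and $W(t)\le x+B$. Every queue is at most $dk/2$ at time $t$, and stays at most $dk/2+Bk<\gamma$ during the next $k$ slots. The TSLS counters are integers and are not all zero. Hence RSG serves a link of largest TSLS in each of these slots.

Link $n$ is served in every block of $N$ of these slots. Otherwise, each link served in the block would have smaller TSLS than $n$ for the rest of the block. The block would then serve $N$ distinct links other than $n$, which is impossible.

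Since $\lambda_n\le\nu_n$, it follows that
$$\mathbb E_t\sum_{i<k}U_n(t+i)\ge\frac kN-\frac{dk}2-k\lambda_n\ge\frac{dk}2.$$
Using $I\ge U_n/\sqrt N$ and averaging over $t$, we get $\overline{\mathbb P}(W\le x+B)\le2\sqrt N\epsilon/d$. By (12), $\Delta\ge x(1-C\epsilon)-C\ge\Gamma/C$ for large $m_0$. ∎

## Appendix C: Proof of Proposition 3

*Workload.* We apply Lemma 3 with
$$V=\|Q_\perp\|,\quad \Xi=1,\quad H=B^2/\delta,\quad M=B,\quad a=\min\{1,\delta/2\},$$
and $L=B/\min\{c_n:c_n>0\}$. These choices fix $\kappa$.

Condition (a) is immediate. Only efficient schedules are used, so waste requires unused service, and (7) gives (c).

The quantity $V-\kappa W$ changes by at most $2B$ per slot, so it stays nonpositive throughout a replay frame. Hence $V>H+\kappa W$ occurs only in corrective frames. There, (1), (9), and concavity of the square root give
$$\mathbb E_t[V'-V]\le\frac{-2\delta V+B^2}{2V}\le-\frac\delta2.$$
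Since $V'-V\ge-B$, this is (b). Equations (10), (13), and (14) now give $\Delta\le C$.

*Fraction of corrective frames.* We repeatedly use $\epsilon\ell^3\le8$. Consider a frame starting at time $t$.

In a replay frame, conditional on the history, the copy has the law of the network under $\psi$. By (8), the expected value of $b_J-\langle c,S^\psi\rangle$ in each replayed slot is at most $C\epsilon$. Each schedule is therefore replaced with probability at most $C\epsilon$, and $\mathbb E_tS_n(t+i)\ge\lambda_n-C\epsilon$.

In a corrective slot, $\langle Q,\lambda-\mu(Q)\rangle\le-\delta\|Q_\perp\|$. The queue vector moves by at most $B\ell$ within a frame. Writing $\zeta$ for the indicator of a corrective frame, we obtain
$$\mathbb E_t\|Q(t+\ell)\|^2-\|Q(t)\|^2\le C\epsilon\ell\|Q(t)\|+C\ell^2-2\delta\ell\zeta\|Q_\perp(t)\|.$$

Let $f=\sqrt{\|Q\|^2+\ell^4}$. Suppose $\zeta=1$ and $W(t)>\ell^2$. For small $\epsilon$, the failed test implies $\|Q_\perp(t)\|\ge\kappa W(t)/2$, and hence $f(t)\le C\|Q_\perp(t)\|$. Dividing the last display by $2f(t)$ and using concavity gives, for every frame,
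$$\mathbb E_tf(t+\ell)-f(t)\le C-\frac\ell C\,\zeta\,\mathbf 1\{W(t)>\ell^2\}.$$
Since $f\ge0$, the long-run expected fraction of corrective frames with $W(t)>\ell^2$ is at most $C/\ell$.

A frame with $W(t)\le\ell^2$ has $W\le\ell^2+B\ell$ throughout. By (11), the fraction of such frames is at most $C\epsilon\ell^2\le C/\ell$. Thus the fraction of corrective frames is at most $C/\ell$.

*Regularity.* By (1), a corrective slot serves each link with conditional probability at least $p\triangleq\min_n\nu_n/(2B)$. The same holds for a fixed randomized rule with mean $\nu$. That rule has $\mathbb E\|Q(T)\|=O(\sqrt T)$, so $R^*\le C$.

For $0\le i\le\ell$, let $\widehat Z_n(i)=\min\{Z_n(t+i),i\}$. Let $\chi_n(i)$ indicate that link $n$ is not served in the first $i$ slots of the frame. Then
$$Z_n(t+i)=\widehat Z_n(i)+Z_n(t)\chi_n(i).\tag{16}$$
We claim that
$$\mathbb E_t\langle\beta,\widehat Z(i)\rangle\le R^*+\frac C\ell+C\zeta,\qquad \sum_{i=0}^{\ell}\mathbb E_t\chi_n(i)\le C.\tag{17}$$
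In a corrective frame, both bounds follow from geometric tails with parameter $p$.

In a replay frame, some schedule is replaced with probability at most $C\epsilon\ell$. That event contributes at most $C\epsilon\ell^2\le C/\ell$ to either left side. Outside it, $\widehat Z(i)\le Z^\psi(u+i)$, so (8) gives the first bound.

Also, outside that event, $\chi_n(i)\le\mathbf 1\{Z^\psi_n(u+i)\ge i\}$. The laws of $u+i$ and $u$ are within $i/T_0$ in total variation. Hence
$$\sum_{i=0}^\ell\mathbb P\big(Z_n^\psi(u+i)\ge i\big)\le1+\mathbb EZ_n^\psi(u)+\frac{\ell^2}{T_0}\le C,$$
which proves (17).

Since $\chi_n(i)$ is nonincreasing in $i$, we have $\mathbb E_t\chi_n(\ell)\le C/\ell\le1/2$ for small $\epsilon$. By (16), $\mathbb EZ_n(t+\ell)\le C+\mathbb EZ_n(t)/2$. Thus $\mathbb EZ_n(t)\le C$ at every frame start.

Averaging (16) over a frame now gives
$$\frac1\ell\sum_{i<\ell}\mathbb E\langle\beta,Z(t+i)\rangle\le R^*+\frac C\ell+C\,\mathbb E\zeta.$$
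Averaging over frames yields $R\le R^*+C/\ell\le R^*+C\epsilon^{1/3}$. ∎

## Appendix D: Proof of Lemma 2

The variable $X(t)$ is independent of $W(t)$. By (2),
$$\mathbb E[W'^3-W^3]\le\mathbb E[-3\epsilon W^2+3B^2W+B^3]+3\mathbb E[W^2I].$$
The right side is bounded above uniformly in $t$. Hence $\mathbb E[W(T)^3]=O(T)$, so $\mathbb EW(T)$ and $\mathbb E[W(T)^2]$ are $o(T)$. Telescoping (2) shows that the average waste tends to $\epsilon$.

Next,
$$\mathbb E[W'^2-W^2]=-2\epsilon\,\mathbb EW+2\mathbb E[WI]+\sigma^2+\epsilon^2+\mathbb E[2XI+I^2].$$
Averaging and using $|2XI+I^2|\le3BI$ gives (10).

For (11), let $f(w)=e^{-w/x}$. Taylor's theorem and $(X+I)^2\ge X^2-2BI$ give
$$\mathbb E[f(W')-f(W)]\ge-\frac{\mathbb EI}x+\frac{e^{-B}}{2x^2}\big(\sigma_0^2\,\mathbb Ef(W)-2B\,\mathbb EI\big).$$
Since $f$ is bounded, averaging yields $\overline{\mathbb E}[f(W)]\le(2e^Bx+2B)\epsilon/\sigma_0^2$.

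For (12), let $f(w)=\frac12((x-w)^+)^2$. Then
$$f(W')-f(W)\le-(x-W)^+(X+I)+B^2\mathbf 1\{W\le x+B\}.$$
Averaging gives
$$\overline{\mathbb E}[(x-W)^+I]\le(\epsilon x+B^2)\,\overline{\mathbb P}(W\le x+B).$$
Now use $WI\ge xI-(x-W)^+I$ and (10). ∎

The proof of (10) also applies to the pooled queue $\Phi'=(\Phi+X)^+$ with $\Phi(0)=0$, whose waste vanishes when $\Phi>B$. Since $W\ge\Phi$ under every policy, this gives the bound $\Delta\ge-2B$ stated in Section III.

## Appendix E: Proof of Lemma 3

Let $\theta=a/(16M^2)$. If $V>H+\kappa W$, then
$$Y'-Y\le\xi\triangleq\max\{V'-V,-M\}+a/2.$$
By (a) and (b), $|\xi|\le2M$ and $\mathbb E_t\xi\le-a/2$. Therefore
$$\mathbb E_te^{\theta\xi}\le1-\theta a/2+4\theta^2M^2=1-\theta a/4.$$
If $V\le H+\kappa W$, then (a) gives $Y'\le2M-\kappa W$. Combining the two cases,
$$\mathbb Ee^{\theta Y'}\le(1-\theta a/4)\,\mathbb Ee^{\theta Y}+2\,\mathbb Ee^{-\theta\kappa W}.\tag{18}$$
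In particular, $\sup_t\mathbb Ee^{\theta Y(t)}<\infty$.

If $I>0$, then (c) and $2\kappa L\le1/2$ give $W\le L(Y+H+\Xi)+W/2$. This proves (13). It follows that $\sup_t\mathbb E[W^2I]<\infty$, so Lemma 2 applies.

Averaging (18) and using (11) with $x=1/(\theta\kappa)$ gives $\overline{\mathbb E}[e^{\theta Y}]\le C\epsilon$. Both $\theta Y^+$ and $\mathbf 1\{Y>0\}$ are at most $e^{\theta Y}$, so (14) follows. ∎

## Appendix F: Proof of Lemma 4

If ties are broken at random, include the random seed for slot $t$ in the history before that slot. Then $S(t)$ is determined by the history and $J(t)$.

*Mean drift.* Since $S_n\le B$,
$$\langle\beta,Z'-Z\rangle\le\|\beta\|_1-\langle\beta Z,S\rangle/B.$$
Together with (9), this gives
$$V'^2-V^2\le2\langle Q_\perp,A\rangle-2\langle Q_\perp+\gamma\beta Z,S\rangle+C\Gamma.$$
Average (3) over a randomized efficient rule with mean $\mu(Q)$, and use (1). With $\nu_{\min}=\min_n\nu_n$, we get
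$$\mathbb E_t[V'^2-V^2]\le-2\delta\|Q_\perp\|-\nu_{\min}\gamma\langle\beta,Z\rangle+C\Gamma\le-4aV+C\Gamma.$$
Here $a=\min\{1,\delta/2,\nu_{\min}/(8B)\}$, and we used $V\le\|Q_\perp\|+2B\gamma\langle\beta,Z\rangle+1$.

Since $V'-V\le(V'^2-V^2)/(2V)$, there is a constant $K\ge1$ such that
$$\mathbb E_t[V'-V]\le-a\qquad\text{whenever }V>H=K\Gamma.\tag{19}$$

*Upward jumps.* We have $V'^2\le(V+B)^2+2B\gamma\|\beta\|_1$ and $H\ge\gamma$. With $D=B+B\|\beta\|_1$, it follows that
$$V'\le\max\{V,H\}+D.$$
Thus (a) holds for $M=B+(D+1)/\pi_{\min}$.

*Downward jumps.* Fix a history with $V>H$. If $V'-V\ge-M$ almost surely, then (b) is (19).

Otherwise, $V'-V<-M$ for some channel state $j$ and some arrival vector. Given $J=j$, both $S$ and $Z'$ are fixed, and $V'$ is 1-Lipschitz in $A$. Hence $V'-V\le B-M$ on the whole event $\{J=j\}$. Therefore
$$\mathbb E_t[\max\{V'-V,-M\}]\le D-\pi_{\min}(M-B)=-1\le-a,$$
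which proves (b). ∎
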